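# Lower Bounds for Sampling through the Multi-dimensional Inverse Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the expectation of a Lipschitz function of a $k$-dimensional random vector, $k\ge2$, can be computed through its conditional quantile functions. These are assumed to satisfy Šmíd's derivative bound with exponent $a\in[0,1]$ and to be $\beta$-Hölder, with at most linear growth, in the conditioning variables. We find the exact worst-case order of unit stratified sampling on cubes. For $a=0$ it is $n^{-1/2-\beta^{k-1}/k}$, which disproves the published rate $n^{-1/2-1/k}$ when $\beta<1$. No linear rule chosen independently of the distribution has a better worst-case order than $n^{-1/2-1/S}$, where $S=1+\beta^{-1}+\dots+\beta^{1-k}$. No adaptive procedure with $n$ evaluations of each quantile function improves on $n^{-1/2-1/D}$, where $D=\max_{1\le j\le k}(1+(j-1)/\beta)\beta^{j-k}$. Unless $(k,\beta)=(2,1)$, both orders are attained for every $a$, and the optimal expected loss of such linear rules in bounded Lipschitz stochastic programs has order $n^{-1/2-1/S}\sqrt{\log n}$.

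**Keywords:** Stratified sampling, inverse transform, lower bounds, stochastic programming.

**JEL classification:** C44, C63
**AMS classification:** 65C05, 65Y20, 90C15

## 1. Introduction

Scenarios for a stochastic program with dependent inputs can be produced by passing points of the unit cube through successive conditional quantile functions [12]. For uniform inputs and a Lipschitz integrand, one random point in each of $n$ congruent cubes gives an error of order $n^{-1/2-1/k}$ [7, 8], and this is optimal [3]. Šmíd [14] calls the method *unit stratified sampling* (USS). His Theorem 8 asserts the rate $n^{-1/2-(1-a)/k}$ whenever the conditional quantile functions have derivatives $O(\min(u,1-u)^{-a})$. His Theorem 13 asserts the same rate, up to a factor $n^\delta$, for the expected loss of a stochastic program.

We ask how far these rates can be improved. The answer begins with a correction, because both assertions fail for dependent coordinates. What is missing is control of the quantiles as functions of the *conditioning* variables. We add a Hölder condition with exponent $\beta$ and find the exact worst-case rates of three kinds of methods. For $a=0$ and $(k,\beta)\neq(2,1)$, the gain over the Monte Carlo exponent $1/2$ is $\beta^{k-1}/k$ for USS on cubes. It is $1/S$ for the best linear rule chosen independently of the distribution, and $1/D$ for the best procedure of any kind that pays for each evaluation of a quantile function. For $k=4$ and $\beta=1/2$, these gains are $1/32$, $1/15$ and $1/12$, whereas [14] claims $1/4$. The two optimal gains do not depend on $a$, and the first of them is attained by USS with differently shaped strata.

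The closest earlier results concern anisotropic Hölder classes, whose optimal Monte Carlo rate has the form $n^{-1/2-1/S}$ (see [15], and [1] for stratified sampling of random fields). For $a=0$ our transformed integrands lie in such a class, so that upper bound is to be expected. The known lower bounds do not transfer, since our integrands form a much smaller set. Indeed, nonlinear methods beat the rate when $k\ge3$ and $\beta<1$. Our main construction replaces Bakhvalov's independent signs, one per cell, by products of a few signs which the inverse transform itself multiplies together. The multiplication of Hölder exponents under composition is familiar from regression [13], and a loss of Sobolev regularity along triangular maps appears in [16]. Positive results under stronger regularity of the transform are given in [4] for quasi-Monte Carlo and in [2] for stratified optimization; the latter also treats Gaussian and exponential inputs.

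## 2. Unit stratified sampling – cubic strata

Fix $k\ge2$, $0\le a\le1$, $0<\beta\le1$ and $C\ge2$. Unless stated otherwise, positive constants $c$ and the constants implied by $\lesssim$ and $\asymp$ depend only on these four numbers. We write $\|\cdot\|$ for the $l_1$ norm of a vector, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|E|$ for the volume of a set. Let $\mathcal G$ be the set of functions $g:\mathbb R^k\to\mathbb R$ that are 1-Lipschitz for $\|\cdot\|$. Put
$$\theta_j=\beta^{k-j},\qquad \theta=\theta_1,\qquad S=\sum_{j=1}^k\frac1{\theta_j},\qquad D=\max_{1\le j\le k}\frac{1+(j-1)/\beta}{\theta_j}.$$

### 2.1. Inverse transform

A *model* is a family of conditional quantile functions $Q_j(u|x)$, where $1\le j\le k$, $u\in(0,1)$ and $x\in\mathbb R^{j-1}$. Its inverse transform $T$ is defined by
$$T_j(u)=Q_j(u_j\,|\,T_1(u),\dots,T_{j-1}(u)),$$
and $X=T(U)$ with $U$ uniform on $(0,1)^k$. Let $\mathcal P$ be the class of models such that

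**(A)** $Q_j(\cdot|x)$ is differentiable and $0\le\partial_uQ_j(u|x)\le C\min(u,1-u)^{-a}$;

**(B)** $|Q_j(u|x)-Q_j(u|y)|\le C\omega(\|x-y\|)$, where $\omega(t)=\max(t,t^\beta)$.

Condition (A) is the hypothesis of [14]. Condition (B) holds with $\beta=1$ for independent coordinates and, for suitable $C$, for nonsingular normal vectors. Define
$$q(u)=\int_{1/2}^u\min(v,1-v)^{-a}\,dv.$$

**Lemma 1 (modulus of the transform).** *For a model in $\mathcal P$, with $d_j=|q(u_j)-q(v_j)|$,*
$$\|T(u)-T(v)\|\lesssim\sum_{j=1}^k\big(d_j+d_j^{\theta_j}\big).$$

*Proof.* Let $\Delta_j=\sum_{i\le j}|T_i(u)-T_i(v)|$. By (A) and (B),
$$\Delta_j\le(1+C)\,\omega(\Delta_{j-1})+Cd_j .$$
The function $\omega$ is increasing and $\omega(t)/t$ is non-increasing. Hence $\omega$ is subadditive and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Its $s$-th iterate is $\max(t,t^{\beta^s})$, and the assertion follows by iteration. □

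### 2.2. Convergence rate

Let $n=m^k$ with $m\ge4$. The USS estimate of $\mathbb Eg(X)$ averages $g\circ T$ over independent uniform points, one from each cube of the grid with mesh $1/m$. Denote its error by $\gamma_n(g)$.

**Theorem 2 (exact rate on cubes).** *Let*
$$\varepsilon_n=\begin{cases}n^{-1/2-\theta/k}&\text{if }2a\theta<1,\\ n^{-1/2-\theta/k}\sqrt{\log n}&\text{if }2a\theta=1,\\ n^{-1/2-(1/2+(1-a)\theta)/k}&\text{if }2a\theta>1.\end{cases}$$

*(i) For every model in $\mathcal P$ and every $g\in\mathcal G$, we have $\|\gamma_n(g)\|_4\lesssim\varepsilon_n$.*

*(ii) There is a model in $\mathcal P$, not depending on $n$, such that $g(x)=x_k$ satisfies $\mathbb P[|\gamma_n(g)|\ge c\varepsilon_n]\ge c$ for all $m\ge4$.*

**Remark 3.** For $a=0$ and $\beta<1$, part (ii) contradicts Theorem 8 of [14]. Since $\beta$ can be arbitrarily small, (A) alone guarantees no exponent above $1/2$. The gap is in inequality (13) of [14]. The centring used there depends on the earlier coordinates, so only the expected conditional variance is bounded. For $\beta=1$ and $a>0$, on the other hand, part (i) improves the gain $(1-a)/k$ to $\min(1,3/2-a)/k$, with a logarithm at $a=1/2$.

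The example is built from a function of the classical Takagi–Knopp type.

**Lemma 4 (a uniformly rough function).** *There is $W:\mathbb R\to\mathbb R$ with $|W(x)-W(y)|\le|x-y|^\beta$ and the following property. Let $f$ be a composition of $s\le k-1$ maps of the form $W+\mathrm{const}$. Let $Y$ take values in an interval $I$ of length $\ell\le1$ and have density at least $1/(2\ell)$ there. Then $\operatorname{var}f(Y)\gtrsim\ell^{2\beta^s}$.*

*Proof.* For $\beta=1$, take $W(x)=x$. Otherwise choose an even integer $b$ with $b^{1-\beta}\ge3$ and set
$$W_0(x)=\sum_{l\ge0}b^{-l\beta}\operatorname{dist}(b^lx,\mathbb Z).$$
Since $\sum_lb^{-l\beta}\min(1,b^lt)\lesssim t^\beta$, a positive multiple $W$ of $W_0$ has the required Hölder bound.

Consider two consecutive multiples of $b^{-l}/2$. The terms with index above $l$ vanish at both points. The $l$-th term changes by $b^{-l\beta}/2$ between them, and the earlier terms together change by at most
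$$\tfrac12b^{-l}\sum_{i<l}b^{i(1-\beta)}\le\tfrac14b^{-l\beta}.$$
Thus $W$ oscillates by at least $c\ell^\beta$ on every interval of length $\ell\le1$.

By the intermediate value theorem and induction, $f$ oscillates by at least $c\ell^{\beta^s}$ on $I$. It is also $\beta^s$-Hölder with constant one. Hence $I$ contains two subintervals of length $c'\ell$ such that any value of $f$ on one differs from any value on the other by at least $c\ell^{\beta^s}/2$. It remains to use $\operatorname{var}f(Y)=\frac12\mathbb E(f(Y)-f(Y'))^2$ for an independent copy $Y'$. □

*Proof (Theorem 2).* Put $h=g\circ T$ and $\rho_i=m^{a-1}i^{-a}\le1$. Summing powers of $i$ gives
$$\varepsilon_n^2\asymp\frac1{nm}\sum_{i=1}^m\rho_i^{2\theta}.\tag{1}$$

*Ad (i).* Let $V,V'$ be independent and uniform on a grid cube whose $j$-th side is the $i_j$-th interval from the nearer end of $(0,1)$. Put $d_j=|q(V_j)-q(V'_j)|$. If $i_j\ge2$, then $d_j\le2\rho_{i_j}$. On $(0,1/m]$ we have $q'(u)\le\rho_1/u$, so there $d_j\le\rho_1|\log(V_j/V_j')|$, and the other end is symmetric. In all cases $\|d_j\|_4\lesssim\rho_{i_j}$. Lemma 1 and Jensen's inequality give
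$$\|h(V)-\mathbb Eh(V)\|_4\le\|h(V)-h(V')\|_4\lesssim\sum_j\rho_{i_j}^\theta .$$
Independent centred variables satisfy $\mathbb E(\sum Z_l)^4\le3(\sum\|Z_l\|_4^2)^2$. Summing over the cubes and using (1) proves (i).

*Ad (ii).* Take the model
$$Q_1=q,\qquad Q_j(u|x)=u+W(x_{j-1}),\quad 2\le j\le k,\tag{2}$$
which belongs to $\mathcal P$. Consider a cube with first side $[(i-1)/m,i/m]$, where $2\le i\le m/2$. The variable $q(V_1)$ ranges over an interval of length $\ell\in[\rho_i,1]$, and its density is at least $1/(2\rho_i)\ge1/(2\ell)$. Conditioning on $V_2,\dots,V_k$ and applying Lemma 4 with $s=k-1$, we get $\operatorname{var}T_k(V)\gtrsim\rho_i^{2\theta}$. Therefore
$$\mathbb E\gamma_n(g)^2\gtrsim\frac1{nm}\sum_{2\le i\le m/2}\rho_i^{2\theta}\gtrsim\varepsilon_n^2.$$
Together with (i), the Paley–Zygmund inequality for $\gamma_n(g)^2$ gives (ii). □

The same example limits stratifications that are tuned to the distribution.

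**Proposition 5 (arbitrary boxes).** *Take model (2) with $a=0$. For any partition of the unit cube into $n$ axis-parallel boxes $B$, with independent uniform points $V_B\in B$,*
$$\operatorname{var}\sum_B|B|\,T_k(V_B)\gtrsim n^{-1-2/S}.$$

*Proof.* Let $B$ have sides $\ell_1,\dots,\ell_k$. Condition on all coordinates of $V_B$ but the $j$-th and apply Lemma 4 with $s=k-j$. This gives $\operatorname{var}T_k(V_B)\gtrsim\max_j\ell_j^{2\theta_j}\ge|B|^{2/S}$. By convexity, $\sum_B|B|^{2+2/S}\ge n^{-1-2/S}$. □

## 3. General sampling methods

A *rule of size $n$* consists of at most $n$ random nodes $V_i\in(0,1)^k$ and random real weights $w_i$ adding up to one. Their joint law is arbitrary but does not depend on the model or on $g$. The estimate is $\sum_iw_ig(T(V_i))$. Examples are USS, Latin hypercube sampling, scrambled nets and randomized lattice rules.

A *procedure of size $n$* knows $g$ and evaluates each $Q_j$ at no more than $n$ arguments, which it may choose adaptively and at random. It returns any measurable function of the results and of its own random choices. Every rule is a procedure. In both cases, $\gamma_n$ denotes the estimate minus $\mathbb Eg(X)$.

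### 3.1. Optimal rates

**Theorem 6 (rules).**

*(i) For every rule of size $n$, there are a model in $\mathcal P$ and $g\in\mathcal G$ with*
$$\mathbb P\big[|\gamma_n|\ge cn^{-1/2-1/S}\big]\ge c.$$

*(ii) For every sequence of rules of sizes $n=1,2,\dots$ and all positive $\lambda_n\to0$, there are one model in $\mathcal P$ and one $g\in\mathcal G$ for which $\gamma_n$ is not $O_P(\lambda_nn^{-1/2-1/S})$.*

*(iii) If $(k,\beta)\ne(2,1)$, then for each $n\ge2$ there is a rule of size $n$ with $\|\gamma_n\|_2\lesssim n^{-1/2-1/S}$ on $\mathcal P\times\mathcal G$. It uses equiprobable strata and one observation from each.*

**Theorem 7 (procedures).**

*(i) For every procedure of size $n$, there are a model in $\mathcal P$ and $g\in\mathcal G$ with*
$$\mathbb P\big[|\gamma_n|\ge cn^{-1/2-1/D}\big]\ge1/16.$$

*(ii) If $(k,\beta)\ne(2,1)$, then for each $n\ge2$ there is an unbiased procedure of size $n$ with $\|\gamma_n\|_2\lesssim n^{-1/2-1/D}$ on $\mathcal P\times\mathcal G$. It uses only values of $g\circ T$ at non-adaptive points.*

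**Remark 8.** We have $\max(k,1/\theta)\le D\le S$, because
$$\frac{1+(j-1)/\beta}{\theta_j}\le\sum_{i\le j}\frac1{\theta_i}.$$
The same comparison shows that $D<S$ exactly when $k\ge3$ and $\beta<1$. For fixed $\beta<1$, both gains are exponentially small in $k$. The condition $(k,\beta)\neq(2,1)$ is equivalent to $D>2$.

### 3.2. Lower bounds

By *signs* we mean independent variables uniform on $\{-1,1\}$.

**Lemma 9 (polynomials in signs).** *A multilinear polynomial $P$ of degree at most $d$ in signs satisfies*
$$\mathbb P\big[|P|\ge\tfrac12\|P\|_2\big]\ge p_d:=\tfrac9{16}\,9^{-d}.$$
*Here $\|P\|_2^2$ is the sum of the squared coefficients of $P$.*

*Proof.* Bonami's lemma [11, Section 9.1] states that $\mathbb EP^4\le9^d(\mathbb EP^2)^2$. Apply the Paley–Zygmund inequality to $P^2$. □

Let $\phi$ be the 1-periodic function equal to $-t$ on $[0,\frac14]$, to $t-\frac12$ on $[\frac14,\frac34]$, and to $1-t$ on $[\frac34,1]$. Fix a 1-periodic $C^1$ function $\psi\ge0$ which vanishes on $[0,\frac14]\cup[\frac34,1]$ and has $|\psi'|\le1$ and $\kappa=\int_0^1\psi>0$. Both functions are 1-Lipschitz, vanish at the integers, and are bounded by $1/4$ in absolute value.

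Given $M\ge1$, let $m_j$ be the least power of two that is at least $M^{1/\theta_j}$. Then $m_{j-1}^\beta\le2m_j$.

**Lemma 10 (one link of the chain).** *Let $j\ge2$, and let $F_i:\mathbb R^{j-1}\to[-\frac14,\frac14]$, $0\le i<m_j$, be $m_{j-1}$-Lipschitz. With $i=\lfloor m_ju\rfloor$, put*
$$Q_j(u|x)=u+m_j^{-1}\psi(m_ju)F_i(x).$$
*Then $Q_j$ satisfies (A) and (B), $\lfloor m_jQ_j(u|x)\rfloor=i$, and*
$$\phi\big(m_jQ_j(u|x)\big)=\phi(m_ju)+\psi(m_ju)F_i(x).\tag{3}$$

*Proof.* For $|w|\le1/4$, the map $t\mapsto t+w\psi(t)$ has derivative in $[\frac34,\frac54]$. It maps each interval $[i+\frac14,i+\frac34]$ onto itself and fixes all other points. On those intervals $\phi$ has slope one. This proves everything except (B), which follows from
$$|F_i(x)-F_i(y)|\le\min(1,m_{j-1}\|x-y\|)\le2m_j\|x-y\|^\beta.\qquad\square$$

*Proof (Theorem 6 (i), (ii)).* Take signs $\sigma_{j,i}$, for $1\le j\le k$ and $0\le i<m_j$, independent of the rule. For $y\in[0,1)$ put
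$$f_1(y)=\sigma_{1,\lfloor m_1y\rfloor}\psi(m_1y),\qquad f_j(y)=\sigma_{j,\lfloor m_jy\rfloor}\phi(m_jy),\quad j\ge2,$$
and let these functions vanish elsewhere. Each $f_j$ is $m_j$-Lipschitz. Define
$$Q_1(u)=u,\qquad Q_j(u|x)=u+\frac{\psi(m_ju)f_{j-1}(x_{j-1})}{m_j},\qquad g(x)=\frac{f_k(x_k)}{m_k}.\tag{4}$$
Then $g\in\mathcal G$, and the model is in $\mathcal P$ by Lemma 10. It is a Markov chain on the unit cube with density between $(4/5)^{k-1}$ and $(4/3)^{k-1}$.

Divide the unit cube into $N=m_1\cdots m_k$ cells, indexed by $i_j=\lfloor m_ju_j\rfloor$. By (3), for $j\ge2$,
$$f_j(T_j(u))=\sigma_{j,i_j}\big[\phi(m_ju_j)+\psi(m_ju_j)f_{j-1}(T_{j-1}(u))\big].\tag{5}$$
Thus $g(T(u))$ is a multilinear polynomial in the signs, and
$$g(T(u))=\frac1{m_k}\prod_{j=1}^k\sigma_{j,i_j}\psi(m_ju_j)+\text{terms of degree less than }k.\tag{6}$$
Although there are only $\sum m_j$ signs, the $N$ cells have $N$ distinct leading monomials.

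Condition on the nodes and weights. The error $\gamma_n$ is then a multilinear polynomial of degree at most $k$. If a cell contains no node, its leading monomial enters $\gamma_n$ only through $\mathbb Eg(X)$, with coefficient
$$-\frac{\kappa^k}{m_kN}.\tag{7}$$

*Ad (i).* Take $M=(4n)^{1/S}$, so that $4n\le N\le2^{k+2}n$ and $m_k\asymp n^{1/S}$. At least $N/2$ cells contain no node. Hence the conditional $L^2$ norm of $\gamma_n$ is at least
$$\frac{\kappa^k\sqrt{N/2}}{m_kN}\gtrsim n^{-1/2-1/S}.$$
Apply Lemma 9 and average over the nodes and weights. By Fubini's theorem, some fixed choice of the signs satisfies (i) with probability at least $p_k$.

*Ad (ii).* We place a separate copy of the construction on each interval $J_l=[2^{-l},2^{1-l})$, $l\ge1$. Copy $l$ has its own signs and uses $M=(2^{kl+1}n_l)^{1/S}$. The integer $n_l$ will be so large that $M\ge2^l$, which makes $J_l$ a union of grid intervals in every direction.

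Set the functions $f_j$ of copy $l$ to zero outside $J_l$. Define $Q_j(u|x)$ by (4) using copy $l$ when $u\in J_l$, and let $g$ be the sum of the integrands of all copies. These have disjoint supports up to endpoints, where they vanish, so $g\in\mathcal G$. The model is in $\mathcal P$ because (A) and (B) are checked for one $u$ at a time.

For $u_k\in J_l$, the value $g(T(u))$ is a polynomial in the signs of copy $l$ alone. It has the leading term (6) if $u\in J_l^k$ and no term of degree $k$ otherwise. The cube $J_l^k$ contains at least $2n_l$ cells, so the rule of size $n_l$ misses at least $n_l$ of them. Condition on that rule and on the other copies. By (7) and Lemma 9,
$$\mathbb P\big[|\gamma_{n_l}|\ge c_ln_l^{-1/2-1/S}\big]\ge p_k,$$
where $c_l>0$ depends on $l$ but not on the choice of the sequence $(n_l)$.

Choose this sequence increasing and with $l\lambda_{n_l}\le c_l$. By the reverse Fatou lemma, some fixed choice of all signs satisfies
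$$\limsup_{l\to\infty}\mathbb P\big[|\gamma_{n_l}|\ge l\lambda_{n_l}n_l^{-1/2-1/S}\big]\ge p_k.\qquad\square$$

*Proof (Theorem 7 (i)).* We put Bakhvalov's signs [3] into one link and let the later links amplify them. The maximum defining $D$ is attained at some $j\ge2$, since the term $j=2$ exceeds the term $j=1$. Take $M=(2n)^{1/D}$. Divide $[0,1)^j$ into cells $E$, with $m_{j-1}$ divisions in each of the first $j-1$ directions and $m_j$ in the last. Their number $N=m_{j-1}^{j-1}m_j$ lies between $2n$ and $2^{k+1}n$. Give each cell a sign $\sigma_E$.

Let $Q_i(u|x)=u$ for $i<j$. For $(x,u)\in E$ let
$$Q_j(u|x)=u+m_j^{-1}\sigma_E\,\psi(m_ju)\prod_{i<j}\psi(m_{j-1}x_i),$$
and let $Q_j(u|x)=u$ outside the cells. Define $Q_i$ for $i>j$, and also $g$, by (4) with all $\sigma_{i,l}=1$. Lemma 10 shows that the model is in $\mathcal P$.

Applying (3) successively, we see that for $(u_1,\dots,u_j)\in E$ the only part of $g(T(u))$ that depends on the signs is
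$$m_k^{-1}\sigma_E\prod_{i<j}\psi(m_{j-1}u_i)\prod_{i\ge j}\psi(m_iu_i).$$
Therefore
$$\mathbb Eg(X)=\mathrm{const}+\frac{\kappa^k}{m_kN}\sum_E\sigma_E.$$
An evaluation of $Q_j$ involves at most one sign, and the other evaluations involve none. Reveal that sign to the procedure. Given its random choices and everything revealed, at least $N/2$ signs remain independent and uniform. The error is a polynomial of degree one in them, with $L^2$ norm at least $\kappa^k\sqrt{N/2}/(m_kN)\gtrsim n^{-1/2-1/D}$. Lemma 9 with $p_1=1/16$ and Fubini's theorem finish the proof. □

### 3.3. Upper bounds

Assume $(k,\beta)\neq(2,1)$, so that $S\ge D>2$. Rounding down if necessary, let $n$ be a power of two. Divide $(0,1)$ into the intervals $[2^{-s},2^{1-s}]$, $s\ge2$, and their mirror images about $1/2$. Call a product of $k$ such intervals a *block*. At most $2^ks^{k-1}$ blocks have volume $2^{-s}$, so
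$$\sum_B|B|^{t}<\infty\qquad\text{for each }t>0.\tag{8}$$
On an interval of length $\ell$ from this family, $\min(u,1-u)\ge\ell$. Hence, when a block is rescaled to $[0,1]^k$, the rescaled $Q_j$ are $C$-Lipschitz in $u$ and still satisfy (B). Lemma 1 applies to them with $a=0$.

Call $B$ *large* if $n_B=n|B|\ge4$, and let $R$ be the complement of the large blocks. Then $n|R|$ is an integer and $|R|\lesssim n^{-1}\log^{k-1}n$. The rule is defined as follows.

1. For a large block with $n_B=2^s$, choose non-negative integers $s_j\ge s/(S\theta_j)-1$ with sum $s$. Cut the block into $2^{s_j}$ equal parts in direction $j$.
2. Cut $R$ in any way into measurable sets of volume $1/n$.
3. Draw one uniform point from each of the resulting $n$ strata, independently.
4. Average $h=g\circ T$ over these points.

*Proof (Theorem 6 (iii)).* By Lemma 1, a stratum $E$ inside a large block $B$ has $\operatorname{diam}T(E)\lesssim\sum_j2^{-s_j\theta_j}\lesssim n_B^{-1/S}$. Summing over these strata and using (8),
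$$n^{-2}\sum_E(\operatorname{diam}T(E))^2\lesssim n^{-2}\sum_Bn_B^{1-2/S}\lesssim n^{-1-2/S}.\tag{9}$$
This bounds their contribution to the variance.

Let $u^0$ be the centre of the unit cube. Lemma 1 gives $|h(u)-h(u^0)|\lesssim1+\sum_j|\log\min(u_j,1-u_j)|$, and the right side has finite moments of all orders. By Hölder's inequality and $D>2$, the strata in $R$ contribute at most
$$n^{-1}\int_R(h-h(u^0))^2\lesssim n^{-1-2/D}\le n^{-1-2/S}.\tag{10}$$
The rule is unbiased, so the assertion follows. □

The procedure uses a learned control variate (see, e.g., [5]). We analyse it by the counting method of [9] and the union bound of [6]. Let $\mathcal H$ consist of the functions $g\circ T$ on $[0,1]^k$ such that the $Q_j$ are $C$-Lipschitz in $u$ and satisfy (B), $Q_j(0|0)=0$, $g\in\mathcal G$ and $g(0)=0$. The proof of Lemma 1 gives a constant $A\ge1$ with $\|T\|\le A$, so $|h|\le A$ for $h\in\mathcal H$.

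**Lemma 11 (entropy).** *For $0<t\le A$, the class $\mathcal H$ has a $t$-net $\mathcal F_t\subset\mathcal H$ in the supremum norm with $\log\#\mathcal F_t\lesssim t^{-D}$.*

*Proof.* It suffices to construct a net of radius $O(t)$ for $t\le1$. Put $\delta_j=t^{1/\theta_j}$. Cover $[0,1]\times[-A,A]^{j-1}$ by a grid through the origin, with mesh of order $\delta_j$ in $u$ and $\delta_j^{1/\beta}$ in $x$. Make it fine enough that $Q_j$ oscillates by at most $\delta_j$ on each grid box. The grid has $O(\delta_j^{-1-(j-1)/\beta})=O(t^{-D})$ vertices.

Record $\lfloor Q_j/\delta_j\rfloor$ at the vertices. This integer is zero at the origin and changes by at most one between neighbours, so there are $\exp O(t^{-D})$ possible records. Record $\lfloor g/t\rfloor$ in the same way on a grid in $[-A,A]^k$, which needs $O(t^{-k})=O(t^{-D})$ vertices.

Two members with equal records have $|Q_j-\tilde Q_j|\le3\delta_j$ and $|g-\tilde g|\le3t$ on these domains. Thus $\Delta_j=\sum_{i\le j}|T_i-\tilde T_i|$ satisfies
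$$\Delta_j\le(1+C)\omega(\Delta_{j-1})+3\delta_j.$$
Since $\omega(\delta_{j-1})=\delta_j$, induction gives $\Delta_j\lesssim\delta_j$. The two members therefore differ by $O(t)$. Choose one member for each record that occurs. □

*Proof (Theorem 7 (ii)).* Rescale a large block to $[0,1]^k$, evaluate $g\circ T$ at the corner $0$, and subtract this value. The resulting function $h$ lies in $\mathcal H$, as one sees by translating $\mathbb R^k$ by $-T(0)$. Put $s=n_B/4$ and $\tau=s^{-1/D}$. Evaluate $h$ at $s$ independent uniform points. Let $\hat h$ be the first element of $\mathcal F_\tau$ that is within $\tau$ of $h$ at all these points.

For $\tau\le t\le A$, let $v_t$ be the volume of $\{|\hat h-h|>3t\}$. Some $F\in\mathcal F_t$ is within $t$ of $\hat h$. The set $\{|F-h|>2t\}$ then contains no sample point and has volume at least $v_t$. A union bound gives $\mathbb P[v_t>y]\le\#\mathcal F_t\,e^{-sy}$, so
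$$\mathbb Ev_t\le\frac{1+\log\#\mathcal F_t}{s}\lesssim\frac{t^{-D}}s.$$
As $D>2$,
$$\mathbb E\int(\hat h-h)^2\le9\tau^2+18\int_\tau^At\,\mathbb Ev_t\,dt\lesssim\tau^2.$$

Estimate $\int h$ by $\int\hat h$ plus the average of $h-\hat h$ over $s$ fresh uniform points, and add back the corner value. This estimate of the block average is unbiased, has variance $O(n_B^{-1-2/D})$, and uses $2s+1\le n_B$ points. Treat the large blocks independently, weight them by their volumes, and sample $R$ as before. By (8) and (10), the total variance is
$$\lesssim\sum_B|B|^2n_B^{-1-2/D}+n^{-1-2/D}\lesssim n^{-1-2/D}.\qquad\square$$

## 4. Approximation of stochastic programming problems

Consider the problem $\min_{\xi\in\mathcal X}\mathbb EG(\xi,X)$ under the assumptions of [14]:

(a) $\mathcal X\subset\mathbb R^r$ is compact;

(b) $G(\xi,\cdot)$ is $K$-Lipschitz for $\|\cdot\|$;

(c) $G(\cdot,x)$ is $L$-Lipschitz;

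(d) $|G(\xi,x)-\mathbb EG(\xi,X)|<H$ for all $\xi$ and $x$.

### 4.1. Expected loss

A rule replaces the objective by $\sum_iw_iG(\xi,T(V_i))$. Let $\dot\xi_n$ be any measurably chosen minimizer of this approximation. Its expected loss is
$$\eta_n=\Psi(\dot\xi_n)-\min_{\mathcal X}\Psi,\qquad \Psi(\xi)=\mathbb EG(\xi,X).$$
Theorem 13 of [14] asserts, for $a=0$ and USS on cubes, that $\eta_n=o_P(n^{-1/2-1/k+\delta})$ for every $\delta>0$.

**Proposition 12 (a fixed convex counterexample).** *For every $k\ge2$, this assertion fails for a convex program on $[-1,1]$ satisfying (A) with $a=0$ and (a)–(d).*

*Proof.* Take model (2) with $a=0$ and $\beta<1$, which has compact support. Let $g\in\mathcal G$ be bounded and equal to $x_k-\mathbb EX_k$ on that support. For $\nu>1$ put
$$G(\xi,x)=\xi g(x)+|\xi|^\nu/\nu.$$
The true objective is $|\xi|^\nu/\nu$, and the approximation adds $\xi\gamma_n(g)$. Hence $\eta_n=\nu^{-1}\min(1,|\gamma_n(g)|)^{\nu/(\nu-1)}$. Choose $\nu$ so large that
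$$\frac\nu{\nu-1}\Big(\frac12+\frac\theta k\Big)<\frac12+\frac1k,$$
and apply Theorem 2 (ii). □

### 4.2. Optimal rate of the loss

**Theorem 13 (minimax loss of rules).**

*(i) If $(k,\beta)\ne(2,1)$, the rule of Section 3.3 satisfies*
$$\mathbb E\eta_n\lesssim n^{-1/2-1/S}\sqrt{\log n}$$
*for every model in $\mathcal P$ and every program satisfying (a)–(d). The constant also depends on $r$, $\operatorname{diam}\mathcal X$, $K$, $L$ and $H$.*

*(ii) For all sufficiently large $n$ and every rule of size $n$, there are a model in $\mathcal P$ and a program with $\mathcal X=[0,1]$ and $K=L=H=1$ such that*
$$\mathbb P\big[\eta_n\ge cn^{-1/2-1/S}\sqrt{\log n}\big]\ge c.$$

*Proof. Ad (i).* For fixed $\xi$, the approximation error is a sum of independent centred variables. By (9) and (d), the sum of their squared ranges is $O(n^{-1-2/S}+|R|/n)=O(n^{-1-2/S})$. Hoeffding's inequality shows that the expected maximum of the absolute errors over a $1/n$-net of $\mathcal X$, which has $O(n^r)$ points, is $O(n^{-1/2-1/S}\sqrt{\log n})$. Passing to all of $\mathcal X$ adds at most $2L/n$, which is of smaller order. The loss is at most twice the uniform error.

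*Ad (ii).* Use (4) with $M=(4n)^{1/S}$, write $m=m_k$ and $p=p_k$, and condition on the nodes and weights. By (5), the error for $g$ has the form
$$\gamma_n(g)=\sum_{i=0}^{m-1}\sigma_{k,i}P_i.$$
Here the $P_i$ are polynomials of degree at most $k-1$ in the signs $\sigma_{j,\cdot}$ with $j<k$. These earlier signs determine the model.

The cells with last index $i$ form a layer of $N/m$ cells. At least half of the layers contain at most $2n/m\le N/(2m)$ nodes. For such a layer, (7) gives
$$\|P_i\|_2\ge2\tau:=\frac{\kappa^k}{mN}\sqrt{\frac N{2m}}.$$
Call $i$ *good* if $|P_i|\ge\tau$. By Lemma 9, the expected proportion of good indices is at least $p/2$. So, with probability at least $p/4$, there are at least $pm/4$ good indices. Fix earlier signs for which this holds.

We now use the grouping argument of [10]. Let $s=\lfloor\log_{32}m\rfloor$, so that $1\le s\le pm/8$ for large $n$. Split the indices into $s$ groups, each with at least $pm/(8s)$ good ones. By Lemma 9 and symmetry, the sum of $\sigma_{k,i}P_i$ over a group is at most $-\frac12\tau\sqrt{pm/(8s)}$ with probability at least $1/32$. The groups are independent. Hence $\gamma_n(g)\le-2\Delta$ with probability at least $32^{-s}\ge1/m$, where
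$$\Delta=\tfrac14\tau\sqrt{pms/8}\asymp m^{-1}n^{-1/2}\sqrt{\log n}\asymp n^{-1/2-1/S}\sqrt{\log n}.$$
Form $g_1,\dots,g_m$ from independent copies of the last signs $\sigma_{k,\cdot}$, keeping the same model. With probability at least $1-e^{-1}>1/2$, some $l$ has $\gamma_n(g_l)\le-2\Delta$.

Define
$$G(0,x)=0,\qquad G(l/m,x)=g_l(x)-\mathbb Eg_l(X)+\Delta,\quad1\le l\le m,$$
and interpolate linearly in $\xi$. We have $|g_l|\le1/(4m)$, and $\Delta\le1/(2m)$ for large $n$. Thus (a)–(d) hold with $K=L=H=1$. The true objective has minimum $0$ and equals $\Delta$ on $[1/m,1]$.

The weights add up to one, so the approximate objective at $l/m$ is $\Delta+\gamma_n(g_l)$. On the event above, its minimum is negative. It is linear on $[0,1/m]$ and vanishes at $0$, so all its minimizers lie in $[1/m,1]$, and $\eta_n=\Delta$. This happens with overall probability at least $p/8$. Fubini's theorem gives a fixed choice of all signs with the same bound. □

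## 5. Conclusion

Under (A) and (B), the parameter $a$ can slow down cubic strata. Apart from the case $(k,\beta)=(2,1)$, which our optimal constructions leave out, it has no effect on the best possible rates. These rates are determined by $k$ and by the regularity $\beta$ of the dependence between coordinates. Reshaped USS is optimal among rules, both for expectations and for stochastic programs, and in the latter case a factor $\sqrt{\log n}$ is necessary in the worst case.

For $k\ge3$ and $\beta<1$, nonlinear procedures compute expectations at a strictly better rate, although we make no claim that ours is computationally efficient. Except for Proposition 5, our lower bounds do not cover methods that are tailored to a fully known distribution at no cost.
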